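# When and How Can Invariance Be Learned from Pooled Data Alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often pooled from environments that share some causal mechanisms and differ in others. Lin et al. showed that, without the environment partition, invariant features cannot be learned unless one has auxiliary information or an inductive bias. We determine exactly which causal explanations pooled data can rule out under three biases: a sparsest causal graph, generic parameters, and finitely many environments. No auxiliary information is used. The variables are continuous and the mechanisms are nonparametric. The graph, the number of environments and the pattern in which they share mechanisms are unknown and arbitrary.

Our main theorem is a necessary and sufficient graphical criterion for a sparsest graph, together with a set of shifted mechanisms, to reproduce the pooled distribution. When the shifts are scattered, pooled data identify every shifted mechanism and every invariant set of features. If no spurious feature lies in a triangle with the label, two shifted mechanisms suffice to identify the direct causes. Both conclusions can hold when the environments themselves are unidentifiable. The criterion also exposes a new obstruction, which can persist with arbitrarily many spurious features.

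## 1 Introduction

A predictor fitted by empirical risk minimization uses whichever correlations are present in its training data, including those that will change at test time. Invariant learning guards against this by comparing several environments and keeping the features whose relation to the label is the same in all of them [1, 2]. The direct causes of the label have this property as long as its own mechanism is unchanged.

The comparison requires knowing which sample came from which environment, and many datasets do not record this. Methods such as EIIL [3] and HRM [4] try to infer the partition. Lin, Zhu, Tan and Cui [5] proved that no method can succeed in general, since the same pooled distribution is generated by causal models with different invariant features. They restored identifiability with an auxiliary variable, and asked that future work state its inductive biases explicitly. This leaves open how much the pooled distribution itself reveals.

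We answer this question under three biases. Two are customary in causal discovery: we prefer graphs with the fewest edges, and we exclude numerical coincidences. The third is that the number of environments is finite, though unknown. An *explanation* of the data is a graph, together with a set of mechanisms allowed to shift, that reproduces the pooled distribution.

In Section 4 we give two graphical conditions under which a changing mechanism can be passed off as invariant (Theorem 1). The rival model needs no additional edges. It transmits information about the environment through the fine structure of continuous variables.

In Section 5 we prove that this is the only obstruction (Theorem 2). The two theorems list all sparsest explanations, for every graph and every pattern of mechanism sharing. This includes sparse interventions, recurring regimes and factorial designs. We deduce that scattered shifts reveal all invariant sets (Corollary 1), and that two shifts often reveal the direct causes (Corollary 2). We also give a consistent procedure. All proofs are in the appendix.

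## 2 Related Work

With an observed environment index, conditional independence tests recover the Markov equivalence class of the causal graph augmented by that index [6, 7]. Sparse mechanism shifts have been used for the same purpose by comparing labelled environments [8]. When the partition is missing, the guarantees of [5, 9] rely on additional variables.

One approach to unlabelled data is to recover the mixture components first. Kumar, Shiragur and Uhler [10] do so for linear Gaussian models, and Kumar and Sinha [11] for a known network under an exclusion assumption. Nonparametric results use three conditionally independent views [12, 13], or a large sparse network with known graph [14]. Our results do not require the components to be identifiable.

The closest work is that of Mazaheri, Gordon, Rabani and Schulman [15]. Following [16], they replace independence tests by rank tests and recover the Markov equivalence class of the graph within the components. Proposition 2(b) below is a continuous version of their idea. That class often leaves the edges at the label unoriented, and it does not say which mechanisms shift. Conditional independences in a mixture carry some further information [17], but Section 5.2 shows that they do not carry all of it.

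Dividing out a mechanism to expose a constraint goes back to Verma and Pearl [18] and underlies nested Markov models [19]. Constraints due to a hidden variable having few states are studied in [20]. Our proof of Theorem 2 combines these two ideas. The construction in Theorem 1 is related to the non-testability of instruments for continuous treatments, conjectured by Pearl and proved by Gunsilius [21]. We need an exact version with finitely many hidden states and continuous mechanisms, on an arbitrary graph. Our notion of genericity follows Meek [22].

## 3 Preliminaries

Let $V$ be a finite set of variables with values in $[0,1]$. One is the label $Y$ and the others are features. The features are observed without scrambling, as in the feature selection setting of [5]. In a directed acyclic graph (DAG) $G$, write $\mathrm{pa}_G(v)$ for the parents of $v$ and $\mathrm{fa}_G(v)=\mathrm{pa}_G(v)\cup\{v\}$. A *mechanism* for $v$ is a strictly positive continuous conditional density $\theta(x_v\mid x_{\mathrm{pa}_G(v)})$.

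There are $K$ environments with weights $\pi_e>0$ summing to one. A *design* assigns to each variable a partition of $\{1,\dots,K\}$, and environments in the same block use the same mechanism for that variable. A *model* consists of a DAG, a design, the weights, and one mechanism per block. We observe samples from the pooled density

$$
p(x)=\sum_{e=1}^K\pi_e\,p_e(x),\qquad p_e(x)=\prod_{v\in V}\theta_v^e(x_v\mid x_{\mathrm{pa}_G(v)}).
$$

A variable is *shifted* if its partition has at least two blocks. Let $I$ be the set of shifted variables. We assume $Y\notin I$. As in [5], the *invariant features* are $\mathrm{pa}_G(Y)$. The children of $Y$ are the spurious features that must be told apart from them.

Let $G^+$ be $G$ with an additional root $E$, the environment, pointing to each member of $I$. **Throughout, $\perp$ denotes d-separation in $G^+$.** A set $S$ of features is *invariant* if $Y\perp E\mid S$. We use freely the standard properties of d-separation: decomposition, weak union, contraction, intersection and composition [23]. We write $H\sim G$ for Markov equivalence, which means having the same skeleton and the same unshielded colliders [18].

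**Definition.** A DAG $H$ and a set $J\subseteq V$ *explain* $p$ if $p$ is the pooled density of some model with graph $H$ whose shifted variables lie in $J$. That model may have any design and any finite number of environments. An explanation is *sparsest* if $H$ has the fewest possible edges.

A *derived function* is obtained from $p$ by a fixed finite sequence of products, quotients and integrations over coordinates. Marginal and conditional densities are examples. Every derived function is positive and continuous on $[0,1]^V$.

**Assumption 1 (Genericity).** Consider a polynomial equation with rational coefficients among finitely many values of derived functions at rational points. If it holds in the true model, then it holds in every model with the same graph and design.

Ordinary faithfulness makes this demand of the equations that express conditional independence. The stronger version also holds almost surely.

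**Proposition 1.** *Fix a graph and a design. Draw the weights from a density on the simplex. Independently, draw each mechanism as $e^{h}/\int e^{h}\,dx_v$, where $h$ is a centred Gaussian process with full support in $C([0,1]^{\mathrm{fa}_G(v)})$. Then Assumption 1 holds with probability one.*

The squared exponential kernel is allowed here, so generic mechanisms can be smooth.

**Proposition 2.** *Under Assumption 1:*

*(a) every conditional independence of $p$ is a d-separation in $G^+$;*

*(b) the sparsest explanations are exactly the explanations $(H,J)$ with $H\sim G$.*

## 4 Impossibility Result

We first ask which false claims of invariance survive the preference for sparse graphs.

**Example.** Let $G$ be $C\to Y\to X_1$ with only $X_1$ shifted. Pooling merely averages the mechanisms of $X_1$, so the reversed chain also explains $p$. This is the continuous form of the example in [5].

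One might hope that more spurious features always help. Let $C\to Y$, and let $X_1,\dots,X_m$ be shifted, each with parents $C$ and $Y$. Consider the rival graph

$$
X_1\to Y,\qquad \{X_1,Y\}\to C,\qquad \{C,Y\}\to X_j\quad(j\ge2). \tag{1}
$$

It has the same number of edges, and it makes $X_1$ the only cause of $Y$. Although $p_e(y\mid x_1)$ changes with $e$, we will see that this graph explains $p$ with $Y$ unshifted, for every $m$.

To state the general result, fix $H\sim G$, a set $J\subseteq V$, and a topological order of $H$. Let $V_{<v}$ and $V_{\le v}$ denote its initial segments.

- A variable $v$ *varies* if $v\not\perp E\mid \mathrm{pa}_H(v)$. It is *concealed* if it varies and $v\notin J$. Thus the concealed variables are those for which $(H,J)$ makes a false claim of invariance.
- The *footprint* $F(y)$ is the smallest $F\subseteq V_{\le y}$ with $E\perp V_{\le y}\setminus F\mid F$. It is unique by the intersection property.
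- The *relay set* $R(y)$ consists of the endpoints of directed paths in $H$ that lie inside $J$ and whose first vertex has all of $F(y)$ among its parents. Paths with one vertex are allowed.

**Condition 1 (Footprint Condition).** Every concealed variable $y$ satisfies $F(y)\subseteq\mathrm{fa}_H(y)$.

**Condition 2 (Relay Condition).** For every concealed variable $y$, each varying variable after $y$ and before the next concealed variable (if there is one) belongs to $R(y)$.

Condition 1 says that all evidence about the environment up to $y$ lies in the family of $y$. Condition 2 says that this evidence can be passed to the variables that need it, through mechanisms that are allowed to shift. Both can be checked in polynomial time, and both are vacuous if nothing is concealed.

**Theorem 1.** *Let $H\sim G$. If Conditions 1 and 2 hold, then $(H,J)$ explains $p$. Assumption 1 is not needed.*

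Consequently, a test of $(H,J)$ that is valid for every finite number of environments has power at most its level, at every sample size. In (1), take $J=V\setminus\{Y\}$. Then $F(Y)=\{X_1,Y\}$ and $R(Y)=\{C,X_2,\dots,X_m\}$, so the theorem applies.

## 5 Learning Invariance without Auxiliary Information

### 5.1 Method

Fix a bound $\Lambda$. Let $\mathcal P(H,J)$ contain the pooled densities of models with graph $H$, shifts in $J$, at most $\Lambda$ environments, and $\Lambda$-Lipschitz mechanisms with values in $[1/\Lambda,\Lambda]$. Given $n$ independent samples, *accept* $(H,J)$ if some member of $\mathcal P(H,J)$ has a distribution function uniformly within $n^{-1/4}$ of the empirical one.

Among the accepted pairs with the fewest edges, apply one of two rules, breaking ties arbitrarily.

- **Rule A.** Choose a pair with the smallest $|J|$.
- **Rule B.** Choose a pair with $Y\notin J$ and the largest $|\mathrm{pa}_H(Y)|$.

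Rule A is the principle of sparse mechanism shift. Rule B keeps as many causes as the data permit. Neither assigns samples to environments. To analyse them we must know all sparsest explanations.

### 5.2 Necessary and Sufficient Conditions

**Theorem 2 (Characterization of Explanations).** *Let the graph and design be arbitrary, and suppose Assumption 1 holds. Then $(H,J)$ is a sparsest explanation of $p$ if and only if $H\sim G$ and Conditions 1 and 2 hold.*

The answer depends only on $G$ and $I$. It does not matter how many environments there are, or whether any two mechanisms ever shift together. It also follows that the conjunction of the two conditions does not depend on the chosen topological order.

To see where the information comes from, let $G$ have edges $C\to Y$, $Y\to X_1$ and $Y\to X_2$, with $I=\{X_1,X_2\}$ and $K=2$. Take the rival graph $X_1\to Y\to\{C,X_2\}$ with $J=I$. It implies the same conditional independences for $p$ as the true model. But it also implies

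$$
p(x_1)\,p(x_2\mid x_1,y)=\sum_f\lambda_f\,\vartheta_1^f(x_1)\,\vartheta_2^f(x_2\mid y),
$$

which has finite rank as a kernel in $x_1$ and $(y,x_2)$. In the true model,

$$
p(x_2\mid x_1,y)=r(x_1,y)\,\theta_2^1(x_2\mid y)+\big(1-r(x_1,y)\big)\,\theta_2^2(x_2\mid y),
$$

where $r$ is the posterior probability of the first environment. This is a generic function of two variables, which no finite sum of the required form can accommodate. The proof extends this count to all graphs and designs.

### 5.3 Identifiability of Invariant Features

Let $\Delta$ be the largest in-degree of $G$. Call $I$ *scattered* if it cannot be made connected in the skeleton by adding at most $\Delta+1$ vertices.

**Corollary 1 (Scattered Shifts).** *Suppose Assumption 1 holds and $I$ is scattered. The sparsest explanations with the smallest $|J|$ are exactly the pairs $(H,I)$ for which $H$, with arrows from $E$ to $I$ added, is Markov equivalent to $G^+$.*

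*Hence they determine $I$ and all invariant sets. If every child of $Y$ is shifted, they also determine $\mathrm{pa}_G(Y)$.*

This is everything that conditional independence tests give when the environment index is observed [6, 7]. The requirement that children of $Y$ shift plays the role of the non-invariance distinguishing condition of [5].

The next result allows the shifts to be close together. Call $S$ *plausible* if $S=\mathrm{pa}_H(Y)$ for some sparsest explanation with $Y\notin J$. Let $N(v)$ be the set of common neighbours of $Y$ and $v$.

**Corollary 2 (Two Shifts).** *Suppose Assumption 1 holds and every child $v$ of $Y$ satisfies the following:*

*(i) $v$ is shifted;*

*(ii) $N(v)\subseteq\mathrm{pa}_H(Y)$ for all $H\sim G$;*

*(iii) some shifted variable lies outside $N(v)\cup\{v\}$.*

*Then $\mathrm{pa}_G(Y)$ is plausible and contains every plausible set.*

If no child of $Y$ lies in a triangle with $Y$, then (ii) is vacuous and (iii) says that $|I|\ge2$. The first example of Section 4 shows that one shift is not enough.

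**Proposition 3.** *Suppose the true model satisfies the bounds defining $\mathcal P(G,I)$. For all sufficiently large $n$, with probability at least $1-c_{|V|}e^{-\sqrt n}$:*

*(a) under the hypotheses of Corollary 1, Rule A returns $I$ and a graph whose augmentation is Markov equivalent to $G^+$;*

*(b) under the hypotheses of Corollary 2, Rule B returns $\mathrm{pa}_G(Y)$.*

### 5.4 Discussion of the Inductive Biases

These results do not rest on recovering the partition. Suppose there is a baseline environment, and every other environment $e$ replaces one baseline mechanism $\theta_v$ by $\theta_v^e$. For $t$ near $1$, replace $\theta_v^e$ by $\theta_v+t(\theta_v^e-\theta_v)$ and $\pi_e$ by $\pi_e/t$, and adjust the baseline weight. The pooled density is unchanged. Neither the environments nor their weights are identifiable, yet both corollaries cover such designs.

Sparsity cannot be dropped, because a complete graph with $J=\varnothing$ explains every $p$. Genericity of the weights cannot be dropped either. If the blocks used by different variables are independent under $\pi$, then $p$ factorizes along $G$ and no shift is visible. Finally, finite mixtures of product densities approximate every continuous density, which is why the finite-sample method imposes the bound $\Lambda$.

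## 6 Concluding Remarks

We have characterized the sparsest causal explanations of data pooled from finitely many hidden environments. A false claim of invariance survives exactly when the evidence about the environment fits in one family and can be relayed through shifted mechanisms. Every other false claim is contradicted by the pooled distribution alone.

The results are theoretical and have several limits. They concern continuous labels and unscrambled features, so they do not cover classification or representation learning. Rival models may be non-generic and may use more environments than the truth; restricting them can rule out more explanations. Lastly, the method of Section 5.1 is not computationally efficient, and we give no explicit sample size for Proposition 3.

## References

1. J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 2016.
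2. M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.
3. E. Creager, J.-H. Jacobsen, R. Zemel. Environment inference for invariant learning. *ICML*, 2021.
4. J. Liu, Z. Hu, P. Cui, B. Li, Z. Shen. Heterogeneous risk minimization. *ICML*, 2021.
5. Y. Lin, S. Zhu, L. Tan, P. Cui. ZIN: When and how to learn invariance without environment partition? *NeurIPS*, 2022.
6. B. Huang et al. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 2020.
7. J. Mooij, S. Magliacane, T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.
8. R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022.
9. X. Tan et al. Provably invariant learning without domain information. *ICML*, 2023.
10. A. Kumar, K. Shiragur, C. Uhler. Learning mixtures of unknown causal interventions. arXiv:2411.00213.
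11. A. Kumar, G. Sinha. Disentangling mixtures of unknown causal interventions. *UAI*, 2021.
12. P. Hall, X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 2003.
13. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
14. S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.
15. B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman. Causal discovery in mixtures of populations. *UAI*, 2026. arXiv:2311.07454.
16. A. Anandkumar, D. Hsu, F. Huang, S. Kakade. Learning mixtures of tree graphical models. *NeurIPS*, 2012.
17. B. Saeed, S. Panigrahi, C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*, 2020.
18. T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
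19. T. Richardson, R. Evans, J. Robins, I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Ann. Statist.*, 2023.
20. B. Zjawin, E. Wolfe, R. Spekkens. Restricted hidden cardinality constraints in causal models. *QPL*, 2021.
21. F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021.
22. C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
23. J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
24. V. Bogachev. *Gaussian Measures*. AMS, 1998.
25. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
26. J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, 1961.

## A Proofs

### A.1 Proof of Proposition 1

The law of the weights is absolutely continuous with respect to that of the softmax of a standard Gaussian vector. We may therefore parametrize the model by a single centred Gaussian element $\omega$ with full support in a separable Banach space. Write $\omega=\sum_i\xi_ib_i$, where the $\xi_i$ are independent standard normal variables and the $b_i$ have dense span [24].

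There are countably many equations in Assumption 1. Fix one, $\Phi(\omega)=0$, that fails in some model. The function $\Phi$ is real analytic, because exponentiation, multiplication, integration and inversion of positive functions are analytic operations on $C([0,1]^V)$.

The set $\{\Phi\neq0\}$ is open and nonempty. So for every $\omega$ there is an $n$ such that $\Phi$ is not identically zero on $\omega+\mathrm{span}(b_1,\dots,b_n)$. For fixed $n$, this event depends only on $(\xi_i)_{i>n}$. On that event, the zeros of $\Phi$ form a Lebesgue null set in $(\xi_1,\dots,\xi_n)$. Fubini's theorem and a union over $n$ give $\Pr(\Phi=0)=0$. ∎

### A.2 Proof of Proposition 2

For environments $e\ne f$, let $I_{ef}$ be the set of variables whose partitions separate $e$ and $f$. The *submodel* for $e,f$ is the family of all two-environment models with graph $G$ and shifted set $I_{ef}$. We use two observations.

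**(S1)** An equation of the kind in Assumption 1 that holds in the true model holds throughout every submodel. To see this, let the other weights tend to zero and use continuity.

**(S2)** Any two shifted variables $i,j$ lie in a common $I_{ef}$. Take $e,f$ separated at $i$. If they are not separated at $j$, take $g$ separated from both at $j$. Then $g$ is separated from at least one of them at $i$.

**Lemma 1.** *(a) If two vertices are d-connected given $T\subseteq V$ in the augmented graph of a submodel, then they are conditionally dependent in some member of that submodel.*

*(b) If $a,b$ are d-connected given $T$ in $G$, then there are one-environment models on $G$ in which the kernel $(x_a,x_b)\mapsto p(x_a,x_b,x_T)$ has arbitrarily large rank at some $x_T$.*

*Proof.* Every DAG has a faithful, strictly positive distribution on binary variables [22]. This gives (a) for binary variables. In (b) it gives a matrix of rank 2, and $n$ independent copies of the network give rank $2^n$.

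To pass to continuous variables, represent the states $s$ by continuous densities $\varphi_s$ with disjoint supports. Take a continuous partition of unity with $\chi_s=1$ on the support of $\varphi_s$. Replace each conditional probability table $P$ by

$$
\sum_{s_v,\,s_{\mathrm{pa}(v)}}P(s_v\mid s_{\mathrm{pa}(v)})\,\varphi_{s_v}(x_v)\prod_{u\in\mathrm{pa}(v)}\chi_{s_u}(x_u).
$$

The joint density in each environment is then $\sum_sP(s)\prod_v\varphi_{s_v}(x_v)$, which preserves dependences and ranks. Mixing each conditional density with a small amount of the uniform density makes it positive and keeps the relevant minors nonzero. ∎

**Part (a).** By composition it suffices to consider independence of two single variables given a set. This is a family of polynomial equations among marginal densities. By Assumption 1, (S1) and continuity, it holds in all one-environment models and all submodels.

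Suppose there were a d-connecting path in $G^+$. If it avoids $E$, we contradict Lemma 1(b). Otherwise it uses two edges out of $E$. By (S2) it is then a d-connecting path for some submodel, contradicting Lemma 1(a).

**Part (b).** Let $(H,J)$ explain $p$ with $K'$ environments. If $T$ separates $a,b$ in $H$, then $p(x_a,x_b,x_T)$ has rank at most $K'$ for each $x_T$. The vanishing of the corresponding minors transfers to all one-environment models on $G$. By Lemma 1(b), $T$ separates $a,b$ in $G$.

Hence the skeleton of $H$ contains that of $G$. Since $(G,I)$ explains $p$, the sparsest explanations are those with the same skeleton as $G$. In that case, take an unshielded triple $a-c-b$ and a set separating $a,b$ in $H$. It also separates them in $G$. In either graph, $c$ is a collider exactly when it lies outside this set. Thus $H\sim G$. ∎

### A.3 Proof of Theorem 1

We first record some facts for $H\sim G$. Since $E$ is a root, d-separation in $G^+$ given $T\cup\{E\}$ is d-separation in $G$ given $T$. Writing $O(v)=V_{<v}\setminus\mathrm{pa}_H(v)$, we get

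$$
v\perp O(v)\mid \mathrm{pa}_H(v)\cup\{E\}. \tag{2}
$$

Thus $p_e=\prod_v\eta_v^e$, where $\eta_v^e=p_e(x_v\mid x_{\mathrm{pa}_H(v)})$. Moreover:

- If $v$ does not vary, then $\eta_v^e=p(x_v\mid x_{V_{<v}})$ for every $e$, by (2) and contraction.
- If $y$ varies, then $y\in F(y)$. Otherwise $y\perp E\mid V_{<y}$, and intersection with (2) gives $y\perp E\mid\mathrm{pa}_H(y)$.
- A shifted variable is adjacent to $E$. So it varies, and it belongs to $F(y)$ whenever it lies in $V_{\le y}$.

The first lemma lets one continuous variable carry a discrete message without changing their joint distribution.

**Lemma 2.** *Let $g_1,\dots,g_K$ be positive continuous functions of $t\in[0,1]$ and $z$ in a compact cube, with $\sum_e\int g_e(t,z)\,dt=1$ for all $z$. Then there is a finite representation*

$$
g_e(t,z)=\sum_f\lambda_f\,\vartheta^f(t\mid z)\,\nu_e^f(t)\qquad(e=1,\dots,K),
$$

*where the $\lambda_f$ are positive constants summing to one, the $\vartheta^f$ are positive continuous conditional densities, and each $\nu^f(t)$ is a continuous probability vector that does not depend on $z$.*

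*Proof.* Choose $K$ disjoint closed arcs of length $1/(2K)$ in $\mathbb R/\mathbb Z$. Let $\nu$ be a continuous periodic probability vector equal to the $e$-th unit vector on arc $e$. Let $b_e$ be the symmetric tent function supported on arc $e$ with integral one. With $M=4K$,

$$
b_{e'}\nu_e=\mathbf 1\{e=e'\}\,b_e,\qquad \frac1M\sum_{f=1}^Mb_e(s+f/M)=1\quad\text{for all }s.
$$

Fix $0<\varepsilon<\min_{e,t,z} g_e(t,z)$. For an integer $n\ge1$ put

$$
\nu^f(t)=\nu(nt+f/M),\qquad a_f(t,z)=\sum_eb_e(nt+f/M)\,\big(g_e(t,z)-\varepsilon\big).
$$

Then $\frac1M\sum_fa_f\nu_e^f=g_e-\varepsilon$. Summing over $e$ shows that the masses $\mu_f(z)=\int a_f\,dt$ have average $\mu=1-K\varepsilon$. By uniform continuity, each $\mu_f$ tends uniformly to $\mu$ as $n\to\infty$. Fix $n$ with $|\mu_f-\mu|<\varepsilon/2$ for all $f$.

It remains to make the masses exactly constant. Put $\tau_f(z)=\mu+\varepsilon/2-\mu_f(z)$. These numbers lie in $(0,\varepsilon)$ and have average $\varepsilon/2$. We have

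$$
g_e=\frac1M\sum_f(a_f+\tau_f)\,\nu_e^f+c_e,\qquad c_e=\varepsilon-\frac1M\sum_f\tau_f\,\nu_e^f .
$$

Each $a_f+\tau_f$ is positive with mass $\mu+\varepsilon/2$. Each $c_e$ is positive with mass $\varepsilon-\frac{\varepsilon}{2}\int_0^1\nu_e$. None of these masses depends on $z$. Normalize the $M+K$ functions, and attach the constant $e$-th unit vector to $c_e$. Summing over $e$ and integrating shows that the resulting weights sum to one. ∎

A *mixture over* $D\subseteq V$ is a finite convex combination, with constant weights, of products $\prod_{v\in D}\vartheta_v$ of mechanisms for $H$. A product of mixtures over disjoint sets is a mixture over their union.

**Lemma 3.** *Let $F,D\subseteq V$ be disjoint. Suppose every vertex of $D$ is the endpoint of a directed path inside $D$ whose first vertex has $F$ among its parents. For any mechanisms $\eta_v^e$ and any continuous probability vector $r(x_F)$, the function*

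$$
Q=\sum_{e=1}^Kr_e(x_F)\prod_{v\in D}\eta_v^e
$$

*is a mixture over $D$.*

*Proof.* We use induction on $|D|$, the empty case being trivial.

Let $\bar\eta_v$ be the average of the $\eta_v^e$. For small $\varepsilon>0$, each $\zeta_v^e=(1+\varepsilon)\eta_v^e-\varepsilon\bar\eta_v$ is a mechanism. Each $\eta_v^e$ is a convex combination of all of $\zeta_v^1,\dots,\zeta_v^K$ with positive coefficients. Expanding the products gives

$$
Q=\sum_{\gamma\in\{1,\dots,K\}^D}W_\gamma(x_F)\prod_{v\in D}\zeta_v^{\gamma_v},
$$

where $W$ is a continuous probability vector with all entries at least some $\delta>0$. Partition $D$ into directed trees whose roots have $F$ among their parents.

*One tree, with root $c$.* Apply Lemma 2 to $g_\gamma=W_\gamma\zeta_c^{\gamma_c}$, with $t=x_c$ and $z=x_{\mathrm{pa}_H(c)}$. This gives

$$
Q=\sum_f\lambda_f\,\vartheta^f(x_c\mid z)\sum_\gamma\nu_\gamma^f(x_c)\prod_{v\in D\setminus\{c\}}\zeta_v^{\gamma_v}.
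$$

The inner sums are mixtures over $D\setminus\{c\}$, by induction with $\{c\}$ in place of $F$.

*Several trees.* List the tuples $\gamma$ so that consecutive ones differ in one coordinate, as in a reflected Gray code. Divide $[0,1]$ into consecutive intervals of lengths $W_\gamma(x_F)$ in this order. Also divide it into $n\ge1/\delta$ equal cells. Let $W^f_\gamma(x_F)$ be the fraction of cell $f$ covered by interval $\gamma$. Then $W^f$ is a continuous probability vector and $W=\frac1n\sum_fW^f$.

A cell overlaps at most two intervals in positive length, and these are consecutive. So for each $x_F$, at most one coordinate is nonconstant under $W^f$. Hence $W^f$ is the product of its marginals, and the corresponding term of $Q$ factors over the trees. Induction applies to each factor. ∎

**Proof of the theorem.** The concealed variables cut the order into segments, possibly empty. By the chain rule, $p$ is a product of factors of three kinds.

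1. The initial segment $B$ contributes $\sum_e\pi_e\prod_{v\in B}\eta_v^e$. No variable in $B\setminus J$ varies.

2. A concealed variable $y$ contributes $p(x_y\mid x_{V_{<y}})$. Condition 1 gives $E\perp O(y)\mid\mathrm{fa}_H(y)$. Intersection with (2) gives $y\perp O(y)\mid\mathrm{pa}_H(y)$. So this factor is a single mechanism for $H$.

3. The segment $B$ after a concealed variable $y$ contributes $\sum_er_e(x_{F(y)})\prod_{v\in B}\eta_v^e$, where $r_e=\Pr(E=e\mid x_{F(y)})$. Put $D=B\cap R(y)\subseteq J$. By Condition 2, the mechanisms outside $D$ do not depend on $e$ and factor out. A relay path ending in $B$ starts after $y$, since $y\in F(y)$, so it lies in $D$. By Lemma 3, the remaining sum is a mixture over $D$.

Multiplying out gives a mixture over $V$ in which every variable outside $J$ has a single mechanism. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** *Let $H\sim G$ and $y\in F\subseteq\mathrm{fa}_H(y)$. Let $m$ be the last member of $F$ in a topological order of $G$. Then $F\subseteq\mathrm{fa}_G(m)$.*

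*Proof.* It suffices to show that every other member of $F$ is adjacent to $m$. This is clear if $m=y$. Otherwise $m\to y$ in $H$ and $y\to m$ in $G$. For any third member $a$ of $F$, the triple $a\to y\leftarrow m$ is a collider in $H$ but not in $G$. It must therefore be shielded. ∎

By Proposition 2(b) and Theorem 1, it remains to show that Conditions 1 and 2 are necessary. Let $H\sim G$, and let $(H,J)$ explain $p$ with $K'$ environments, weights $\lambda_f$ and mechanisms $\vartheta_v^f$. For $v\notin J$, the common mechanism $\vartheta_v$ equals $p(x_v\mid x_{V_{<v}})$.

**Step 1: Condition 1 holds.** Let $y$ be concealed. Since $y\notin J$, Proposition 2(a) gives $y\perp O(y)\mid\mathrm{pa}_H(y)$. Since $y$ varies, it is d-connected to $E$ given $\mathrm{pa}_H(y)$.

If $E$ were also d-connected to $O(y)$, joining the two paths at the root $E$ would give a d-connecting walk from $y$ to $O(y)$. Hence $E\perp O(y)\mid\mathrm{pa}_H(y)$. Contraction with (2) and weak union give $E\perp O(y)\mid\mathrm{fa}_H(y)$. Thus $F(y)\subseteq\mathrm{fa}_H(y)$.

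**Step 2: two formulas for one derived function.** Suppose Condition 2 fails at $y$. Write $F=F(y)$ and $R=R(y)$. Let $k$ be the first varying variable after $y$ that lies outside $R$, and put $B=V_{\le k}\setminus V_{\le y}$. No member of $B$ is concealed, so $k\in J$. No member of $B\setminus R$ other than $k$ varies.

Define a derived function $u$ as follows. Divide $p(x_{V_{\le k}})$ by $p(x_v\mid x_{V_{<v}})$ for every $v\in B\setminus J$. Integrate over the coordinates in $B\cap R$. Then divide the result by its integral over $x_k$.

In both the true and the rival factorization along $H$, the first operation removes the mechanisms of $B\setminus J$. The second removes those of $B\cap R$, in reverse topological order, because every child in $J$ of a member of $R$ also belongs to $R$. The true factorization therefore gives

$$
u=\sum_er_e(x_F)\,\eta_k^e,\qquad r_e(x_F)=\Pr(E=e\mid x_F). \tag{3}
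$$

Only d-separations in $G^+$ were used, so (3) also holds in every submodel. With $U=(J\cap V_{\le k})\setminus R$, the rival factorization gives

$$
u=\frac{\sum_f\lambda_f\prod_{v\in U}\vartheta_v^f}{\sum_f\lambda_f\prod_{v\in U\setminus\{k\}}\vartheta_v^f}. \tag{4}
$$

No $v\in U$ has $F\subseteq\mathrm{fa}_H(v)$. If $v$ precedes $y$, its family omits $y$. If $v$ follows $y$, the inclusion would put $v$ in $R$.

**Step 3: the rival forces a dimension bound.** Let $s=|F|$ and $c=K'(|V|+1)$, and take an integer $L>c+2$. Choose $L$ rational values in $(0,1)$ for each coordinate in $F$, and set all other coordinates to $1/2$. This gives a grid $\Gamma$ of $L^s$ points.

Every mechanism in (4) omits a coordinate of $F$, so its restriction to $\Gamma$ is described by at most $L^{s-1}$ numbers. Hence $u|_\Gamma$ is in the image of a rational map, with rational coefficients, in at most $cL^{s-1}$ variables. Let $Z\subseteq\mathbb R^\Gamma$ be the Zariski closure of that image. Neither semialgebraic maps nor Zariski closure increase the dimension of a semialgebraic set [25, §2.8], so $\dim Z\le cL^{s-1}$.

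Vanishing on the image imposes rational linear conditions on the coefficients of a polynomial. Thus $Z$ is defined by polynomials with rational coefficients. By (S1), $u|_\Gamma\in Z$ throughout every submodel.

Number the environments of a submodel $1,2$, and consider any member satisfying

$$
\eta_k^1\ne\eta_k^2\quad\text{at every point of }\Gamma. \tag{5}
$$

By (3), $r_1=(u-\eta_k^2)/(\eta_k^1-\eta_k^2)$ on $\Gamma$. Since $k\in U$, each $\eta_k^e|_\Gamma$ is described by at most $L^{s-1}$ numbers. So all the resulting arrays $r_1|_\Gamma$ lie in one semialgebraic set of dimension at most $(c+2)L^{s-1}<L^s$. This set has empty interior.

**Step 4: the posterior arrays fill an open set.** By Step 1 and Lemma 4, there is $m\in F$ such that $T=F\setminus\{m\}$ is contained in $\mathrm{pa}_G(m)$. Minimality of $F$ and contraction give $m\not\perp E\mid T$.

Take a d-connecting path from $E$ to $m$ given $T$. Its last edge points into $m$. Otherwise, following the path from $m$, we would reach a collider that is both a descendant of $m$ and an ancestor of $T$, contradicting acyclicity.

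Take also a d-connecting path from $E$ to $k$ given $\mathrm{pa}_H(k)$. By (S2), one submodel retains both paths. If $m$ is not shifted in this submodel, the first path ends in $w\to m$ with $w\in V\setminus F$, and $w$ is d-connected to $E$ given $T$. In that case we require, in addition to (5),

$$
p_1(x_w\mid x_T)\neq p_2(x_w\mid x_T)\quad\text{at every point of }\Gamma. \tag{6}
$$

Each single inequality in (5) and (6) holds in some member of the submodel. Indeed, Lemma 1(a) gives it at some interior point, and coordinatewise diffeomorphisms of $[0,1]$ move that point to the required one. The parameter space is convex, and each difference is continuous and is a rational function along line segments. Each inequality therefore holds on an open dense set. Fix a member satisfying all of them.

For $z\in\Gamma$, choose a continuous function $\psi_z(x_F)$ that equals 1 at $z$, vanishes at the other grid points, and satisfies $\int\psi_z\,dx_m=0$. Perturb the mechanism of $m$ with small real parameters $t_z$, as follows.

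- If $m$ is shifted in the submodel, add $\sum_zt_z\psi_z(x_F)$ to $\theta_m^1$.
- Otherwise, (6) gives continuous functions $h_z$ with $\mathbb E_1[h_z(X_w)\mid z_T]=1$ and $\mathbb E_2[h_z(X_w)\mid z_T]=0$. Add $\sum_zt_z\psi_z(x_F)h_z(x_w)$ to the common mechanism $\theta_m$.

The result is a valid mechanism for $G$, and the laws of the parents of $m$ are unchanged. In either case $p_1(z_m\mid z_T)$ increases by exactly $t_z$, while $p_2(z_m\mid z_T)$ is unchanged. So $r_1(z_F)$ is a continuous, strictly increasing function of $t_z$ alone.

For small parameters (5) still holds, and the arrays $r_1|_\Gamma$ fill an open set. This contradicts Step 3, so Condition 2 holds. ∎

### A.5 Proofs of Corollaries 1 and 2

Suppose a sparsest explanation has a concealed variable, and let $y$ be the last one. The shifted variables up to $y$ lie in $F(y)$. Those after $y$ vary, so they lie in $R(y)$ by Condition 2. Thus

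$$
I\subseteq F(y)\cup R(y). \tag{7}
$$

**Corollary 1.** By Condition 1 and the definition of $R(y)$, the set $F(y)\cup R(y)$ is connected in the skeleton. As $I$ is scattered, (7) shows that it has more than $|I|+\Delta+1$ elements. Lemma 4 gives $|F(y)|\le\Delta+1$. Hence $|J|\ge|R(y)|>|I|$.

If nothing is concealed, then $J$ contains all varying variables, and these include $I$. Since $(G,I)$ is an explanation, the minimum of $|J|$ is $|I|$. It is attained exactly when $J=I$ and no variable outside $I$ varies.

Let $H^+$ be $H$ with arrows from $E$ to $I$. By (2), no variable outside $I$ varies exactly when the ordered local Markov statements of $H^+$ are d-separations in $G^+$. These statements generate all d-separations of $H^+$ [23]. The skeletons agree, so the argument ending Section A.2 shows that this is equivalent to $H^+\sim G^+$.

The invariant sets are determined by this equivalence class. If all children of $Y$ are shifted, they are exactly the neighbours $v$ of $Y$ that form an unshielded collider $E\to v\leftarrow Y$. The remaining neighbours are the parents. ∎

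**Corollary 2.** The explanation $(G,I)$ shows that $\mathrm{pa}_G(Y)$ is plausible. Every plausible set consists of neighbours of $Y$. Suppose one of them, $\mathrm{pa}_H(Y)$, contains a child $v$ of $Y$ in $G$. We may enlarge $J$ to $V\setminus\{Y\}$. The path $E\to v\leftarrow Y$ shows that $Y$ varies, so $Y$ is the only concealed variable, and $Y,v\in F(Y)$.

By Condition 1, any third member $a$ of $F(Y)$ forms a collider $a\to Y\leftarrow v$ in $H$. It is not a collider in $G$, so $a\in N(v)$. The first vertex of a relay path would be a member of $N(v)$ and a child of $Y$ in $H$, which (ii) forbids. Thus $R(Y)=\varnothing$. Now (7) gives $I\subseteq N(v)\cup\{v\}$, contradicting (iii). ∎

### A.6 Proof of Proposition 3

Let $\rho$ denote the uniform distance between distribution functions. By the Arzelà–Ascoli theorem, each $\mathcal P(H,J)$ is compact in the uniform norm, and hence for $\rho$. There are finitely many pairs $(H,J)$. So there is $\delta>0$ such that every class not containing $p$ is at $\rho$-distance at least $\delta$ from $p$.

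The multivariate Dvoretzky–Kiefer–Wolfowitz inequality [26] gives $\Pr(\rho(\hat P_n,p)>t)\le c_{|V|}e^{-nt^2}$ for the empirical law $\hat P_n$. Take $t=n^{-1/4}$, with $n$ large enough that $2t<\delta$. With the stated probability, the accepted pairs are exactly those with $p\in\mathcal P(H,J)$.

All these pairs are explanations, and $(G,I)$ is among them. The accepted pairs with the fewest edges are therefore sparsest explanations. Corollary 1 gives (a), and Corollary 2 gives (b). ∎
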